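# Deflation versus Sparsity in Modularity Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity component analysis avoids centering so that sparse data can stay sparse. This paper determines how much sparsity can survive the deflation of $k$ components. For data with $p$ attributes, the number of nonzero entries grows in the worst case by a factor $\Theta(k\log(p/k))$, even if the deflated data may be replaced by any data with the same modularity matrix. The proof also shows that every orthonormal basis or tight frame of a generic subspace of codimension $k$ in $\mathbb R^p$ has at least $(1-o(1))\,pk\ln(p/k)$ nonzero entries as $p/k\to\infty$. Multiwavelet bases are therefore optimally sparse up to a constant factor. For tight frames, the leading constant $1$ is shown to be best possible.

## 1 Introduction

The aim of this paper is to measure how far modularity component analysis can preserve sparsity. Jiang and Meyer [9] proposed the method as an alternative to principal component analysis (PCA) that needs no centering, and hence does not fill in a sparse data matrix. They characterize each later component through the data that remain when the earlier components are projected out. Those deflated data are usually dense. It is natural to try to improve the construction by finding sparse data with the same modularity matrix.

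It will be shown that such data always exist with at most $k\lceil\log_2(p/k)\rceil$ times the original number of nonzero entries. Here $p$ is the number of attributes and $k$ is the number of deflated components. The main result is that a factor $(1-o(1))\,k\ln(p/k)$ is necessary. When $k=p^{o(1)}$, this factor is needed already for almost every diagonal data matrix. PCA, with centering included, obeys an upper bound of the same order.

The setting is that of [9], which builds on Newman's modularity matrix [12]. Let $X$ be a real $p\times n$ matrix whose columns are the data points, let $e$ be the all-ones vector, and assume $Xe\ne0$. The modularity matrix of $X$ is

$$B(X)=X^TX-\frac{dd^T}{2m},\qquad d=X^TXe,\quad 2m=e^Td. \tag{1.1}$$

Let $\beta_j$ be its $j$-th largest eigenvalue and $b_j$ a corresponding unit eigenvector. The $j$-th modularity component $c_j$ is the unit vector in the direction of $(X^\dagger)^Tb_j$. After $k$ components are deflated, the data become

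$$X^{(k)}=\Big(I-\sum_{j=1}^k c_jc_j^T\Big)X. \tag{1.2}$$

We write $\operatorname{nnz}$ for the number of nonzero entries. Our question leads to a basic problem about an orthogonal projector $P$ of rank $k$ on $\mathbb R^p$: how small can $\operatorname{nnz}(Y)$ be if $Y^TY=I-P$? The rows of such a $Y$ form a tight frame of $\ker P$, and orthonormal bases are a special case.

Several parts of this problem have been studied. The multiwavelets of Alpert, Beylkin, Coifman and Rokhlin [1], developed further by Tausch and White [14] and by Harbrecht and Multerer [8], give orthonormal bases with $O(pk\log(p/k))$ nonzero entries. Cheon and Shader [5] proved a matching lower bound for bases when $k=1$. Cheon et al. [4] obtained a bound of order $p\log(p/k)$ for general $k$. Counting parameters gives $k(p-k)$, and Kumar and Volk [10] proved quadratic bounds for factorizations $Y^TY$ of explicit matrices. The best generic lower bound that we know of is thus of order $p\,(k+\log(p/k))$. We replace this sum by a product.

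The proof has two ingredients. The first is a sharp analogue for subspaces of Hansel's lemma [7]. Its proof sums over support sizes, as in lower bounds for superconcentrators [13]. The second converts orthogonal vectors with generic entries into orthogonal subspaces without enlarging their supports. It combines transcendence degree, a standard tool in algebraic complexity [3], with sampling in the style of Clarkson [6].

Section 2 proves the lemmas and defines the fill factor. Section 3 bounds the fill factor, and Section 4 concludes. The appendices contain the proof of the subspace lemma and the examples that attain the bounds.

## 2 Definition of the Fill Factor

We begin with three lemmas. The first restates the deflation of [9] in terms of a projector, and the other two supply the lower bounds.

Let $X$ have rank $\rho$, and let $\alpha_1,\dots,\alpha_\rho$ be the positive eigenvalues of $X^TX$. We call $X$ *admissible* if $Xe\neq0$ and

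$$\alpha_1>\beta_1>\alpha_2>\cdots>\beta_{\rho-1}>\alpha_\rho .$$

These are the assumptions of [9, Lemma 2.1]. Put $c_0=Xe/\|Xe\|_2$ and $P_0=I-c_0c_0^T$.

**Lemma 2.1.** *Let $X$ be admissible and $k<\operatorname{rank}X$. Then $c_0,\dots,c_k$ are orthonormal, and $P_0XX^TP_0\,c_j=\beta_jc_j$ for $1\le j\le k$. If $P$ is the orthogonal projector onto $\mathcal U(X)=\operatorname{span}(c_0,\dots,c_k)$, then*

$$B(X^{(k)})=X^T(I-P)X=B(X)-\sum_{j=1}^k\beta_jb_jb_j^T. \tag{2.1}$$

*Proof.* By (1.1), $B(X)=X^TP_0X$. Hence the vectors $c_j'=P_0Xb_j/\sqrt{\beta_j}$ are orthonormal, are orthogonal to $c_0$, and satisfy the stated eigenvalue equation. They lie in the range of $X$, and $X^Tc_j'=\sqrt{\beta_j}\,b_j$. So $(X^\dagger)^Tb_j=c_j'/\sqrt{\beta_j}$, and $c_j=c_j'$. Finally $X^{(k)}e=Xe$, so $B(X^{(k)})=(X^{(k)})^TP_0X^{(k)}$, which expands to (2.1). ∎

A subspace *uses* a coordinate if one of its vectors is nonzero there. Write $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. The next lemma is proved in Appendix A.

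**Lemma 2.2.** *Let $G_1,\dots,G_t$ be mutually orthogonal subspaces of $\mathbb R^r\oplus\mathbb R^N$, and let $G_i$ use $w_i$ of the last $N$ coordinates. Suppose that the dimensions of their projections onto $\mathbb R^r$ sum to at least $qr$, where $q$ is a positive integer. Then*

$$\sum_i w_i\ \ge\ qrH_{q-1}\ \ge\ qr\ln q. \tag{2.2}$$

A factorization $Y^TY=I-P$ provides only one vector for each column, whereas Lemma 2.2 is strongest for subspaces of dimension $r$. Genericity will provide the missing dimensions.

For a subfield $\mathbb F\subset\mathbb R$ and a vector $u\in\mathbb R^r$, let

$$\delta_{\mathbb F}(u)=\dim_{\mathbb F}\{f\in\mathbb F^r: f^Tu=0\}.$$

For $\kappa\ge1$, we call $u_1,\dots,u_n\in\mathbb R^r$ *$\kappa$-generic* if $\sum_i\delta_{\mathbb F}(u_i)\le\kappa\tau$ whenever $\tau\ge r^2$ and $\mathbb F$ is generated over $\mathbb Q$ by at most $\tau$ numbers. Put

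$$\ell(x)=\ln x-6\ln\ln x-12\quad(x\ge3),\qquad \ell(x)=0\quad(x<3).$$

**Lemma 2.3.** *Let $u_1,\dots,u_n\in\mathbb R^r$ be $\kappa$-generic, and let $x=n/(\kappa r)$. Suppose that $y_i\in\mathbb R^N$ and $g_i\in\mathbb R$ satisfy*

$$y_i^Ty_j=g_ig_j-u_i^Tu_j\qquad(i\ne j).$$

*Let $w$ be the average of $\operatorname{nnz}(y_i)$. Then:*

(a) *$w\ge r\,\ell(x)$ if all $g_i$ are zero;*

(b) *$w\ge(r-1)\,\ell(x)$ in general;*

(c) *$w\ge\ell(x)/\ln2$ if $r=2$.*

*Proof.* Put $k=r$ for (a), and $k=r-1$ for (b) and (c). We may assume $k\ge1$, so that $k\ge r/2$. We may also assume $\ell(x)>0$. Then $L=\ln x$ satisfies $L>12$ and $x>\exp(12)L^6$. Finally we may assume $w\le r(L-3)$, since otherwise all three bounds hold.

Let $z_i=(u_i,y_i,g_i)$, and consider the bilinear form

$$[(u,y,g),(u',y',g')]=u^Tu'+y^Ty'-gg'.$$

By hypothesis $[z_i,z_j]=0$ for $i\ne j$.

Let $S=\{i:\operatorname{nnz}(y_i)\le w+r\}$. Markov's inequality gives $|S|\ge nr/(w+r)\ge n/L$. For $i\in S$, let $\Gamma_i$ consist of the first $r$ coordinates, the support of $y_i$, and the last coordinate. Then $|\Gamma_i|\le w+2r+1\le rL$.

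*Step 1: sampling.* Put

$$a=\Big\lfloor\frac{rx}{2L^3}\Big\rfloor,\qquad t=\Big\lfloor\frac{x}{2L^5}\Big\rfloor .$$

Then $a\ge r$ and $t\ge x/(4L^5)\ge L$, and both $a$ and $t$ are at most $|S|/2$. Choose disjoint sets $A,T\subset S$ of sizes $a$ and $t$ uniformly at random.

Let $\mathbb F$ be generated by the entries of the $z_l$ with $l\in A$, and write $\delta_i=\delta_{\mathbb F}(u_i)$. Genericity with $\tau=arL\ge r^2$ gives

$$\sum_i\delta_i\le\kappa arL\le \frac{nr}{2L^2}.$$

Given $A$, the set $T$ is uniform in $S\setminus A$, which has at least $n/(2L)$ elements. So the expectation of $\sum_{i\in T}\delta_i$ is at most $tr/L$.

Call an ordered pair $(i,j)$ of distinct elements of $T$ *bad* if

$$z_j|_{\Gamma_i}\notin\operatorname{span}_{\mathbb R}\{z_l|_{\Gamma_i}:l\in A\}.$$

Take a uniformly random ordered pair from $T$, and condition on $i$ and on the set $A\cup\{j\}$. Then $j$ is uniform in this set. Among its $a+1$ restricted vectors, those outside the span of the others are linearly independent, so there are at most $rL$ of them. The pair is therefore bad with probability at most $rL/(a+1)\le2L^4/x$. The expected number of bad pairs is at most $2t^2L^4/x\le t/L$.

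Fix $A$ and $T$ for which $\sum_{i\in T}\delta_i$ plus $r$ times the number of bad pairs is at most $2tr/L$. Delete the first index of each bad pair. The remaining set $T'$ contains no bad pair, and

$$\sum_{i\in T'}(k-\delta_i)\ge tk-\frac{2tr}{L}. \tag{2.3}$$

*Step 2: from vectors to subspaces.* For $i\in T'$, choose a basis $(\theta_{ih})_h$ of the $\mathbb F$-span of the entries of $z_i$, and write

$$z_i=\sum_h\theta_{ih}f_{ih},\qquad f_{ih}\in\mathbb F^{r+N+1}.$$

Since the $\theta_{ih}$ are independent over $\mathbb F$, each $f_{ih}$ vanishes wherever $z_i$ does. For the same reason, every $f\in\mathbb F^{r+N+1}$ satisfies

$$[f,z_i]=0\iff[f,f_{ih}]=0\ \text{ for all }h. \tag{2.4}$$

Let $i\ne j$ belong to $T'$. For $l\in A$, the vector $z_l$ has entries in $\mathbb F$ and $[z_l,z_i]=0$. So (2.4) gives $[z_l,f_{ih}]=0$. Since $f_{ih}$ is supported in $\Gamma_i$ and $(i,j)$ is not bad, it follows that $[z_j,f_{ih}]=0$. But $f_{ih}$ also has entries in $\mathbb F$, so (2.4) applied to $z_j$ gives

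$$[f_{ih},f_{jh'}]=0\qquad\text{for all }h,h'. \tag{2.5}$$

Now apply (2.4) to vectors $f$ supported on the first $r$ coordinates. It shows that the projections of the vectors $(f_{ih})_h$ onto these coordinates have rank $r-\delta_i$ over $\mathbb F$, and hence over $\mathbb R$.

Let $G_i$ consist of the vectors in $\operatorname{span}_{\mathbb R}(f_{ih})_h$ whose last coordinate is zero. This condition costs at most one dimension, and it costs none if $g_i=0$. So the projection of $G_i$ onto $\mathbb R^r$ has dimension at least $k-\delta_i$. By (2.5), the $G_i$ are mutually orthogonal in the Euclidean space $\mathbb R^r\oplus\mathbb R^N$. Each uses at most $w+r$ of the last $N$ coordinates.

*Step 3: counting.* Let $q=\lfloor t(k/r-2/L)\rfloor$. Since $t\ge L$ and $k\ge r/2$,

$$q\ge\frac{tk}{r}\Big(1-\frac6L\Big)\ge\frac t4\ge\frac{x}{16L^5}.$$

By (2.3), Lemma 2.2 applies. Using $\ln q\le L$, we get

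$$t(w+r)\ge qr\ln q\ge tk(\ln q-6).$$

Thus $w\ge k(\ln q-8)\ge k\,\ell(x)$, which proves (a) and (b).

For (c) we use Hansel's argument. By (2.3), at least $t/4$ of the $G_i$ contain a vector $(v_i,y_i')$ with $0\ne v_i\in\mathbb R^2$. After changes of sign, at least $t/12$ of the $v_i$ lie in one sector of angle $\pi/3$. The corresponding $y_i'$ have pairwise negative inner products.

A random sign vector agrees with the signs of $y_i'$ on its support with probability at least $2^{-(w+2)}$, and these events are disjoint. Hence $w+2\ge\log_2(t/12)$, which gives (c). ∎

We can now define the quantity to be estimated.

**Definition 2.4.** For admissible $X$ of rank greater than $k$, let

$$s_k(X)=\min\{\operatorname{nnz}(Y):\ Ye\neq0,\ B(Y)=B(X^{(k)})\},$$

where $Y$ may have any number of rows. The *fill factor* $\Phi(p,k)$ is the supremum of $s_k(X)/\operatorname{nnz}(X)$ over all such $X$ with $p$ rows.

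The definition allows any change of coordinates and any number of new attributes. By (1.1), every competing $Y$ satisfies $Y^TY=B(X^{(k)})+gg^T$ for some vector $g$. This is why the numbers $g_i$ appear in Lemma 2.3.

## 3 Bounds on the Fill Factor

We first bound the sparsity of factorizations of a projector from below and above. From these bounds we obtain the order of the fill factor. We then treat diagonal data, and finally examine the leading constants.

**Theorem 3.1.** *For $1\le r<p$ there is an open set $\mathcal O$ of full measure among the $r$-dimensional subspaces of $\mathbb R^p$ with the following properties. Let $P$ be the orthogonal projector onto a member of $\mathcal O$.*

(a) *If $Y^TY=I-P$, then*
$$\operatorname{nnz}(Y)\ge\max\Big\{pr\,\ell\Big(\frac p{2r}\Big),\ r(p-r)\Big\}.$$

(b) *If $Y^TY=I-P+gg^T$ for some vector $g$, then*
$$\operatorname{nnz}(Y)\ge\max\Big\{p(r-1)\,\ell\Big(\frac p{2r}\Big),\ r(p-r)-p\Big\}.$$

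(c) *If $r=2$ in* (b), *then also $\operatorname{nnz}(Y)\ge p\,\ell(p/4)/\ln 2$.*

*Proof.* The column spaces of the matrices $\binom{I}{C}$, with $C\in\mathbb R^{(p-r)\times r}$, form an open set of full measure. In block notation $C=P_{21}P_{11}^{-1}$. Suppose first that the entries of $C$ are algebraically independent over $\mathbb Q$. Then any field containing the entries of $P$ has transcendence degree at least $r(p-r)$. Applied to the field generated by the entries of $Y$ and $g$, this gives the second term in each maximum.

Write $P=UU^T$, where $U$ has rows $u_1,\dots,u_p\in\mathbb R^r$. Let $\mathbb F$ be generated by at most $\tau$ numbers, with $\tau\ge r^2$. Adjoining $r-\delta_{\mathbb F}(u_i)$ suitable entries of each $u_i$ gives a field containing all entries of $U$. Hence

$$r(p-r)\le\tau+pr-\sum_i\delta_{\mathbb F}(u_i),$$

so $\sum_i\delta_{\mathbb F}(u_i)\le\tau+r^2\le2\tau$. The $u_i$ are therefore $2$-generic. Lemma 2.3, applied to the columns of $Y$, gives the remaining bounds.

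Now consider the set of all $C$ for which one of the bounds fails. Zero rows of $Y$ can be deleted, so only finitely many zero patterns are involved. By the Tarski–Seidenberg theorem, membership in this set is decided by the signs of finitely many nonzero polynomials in $C$. Near a point where none of them vanishes, the signs are constant, and there are points with algebraically independent coordinates. So the bounds hold wherever none of these polynomials vanishes. ∎

Part (a) exceeds the number of parameters of the subspace by a logarithmic factor. It is matched by the multiwavelet construction of [1, 8, 14], whose short proof we include.

**Theorem 3.2.** *For every orthogonal projector $P$ of rank $k$ on $\mathbb R^p$, with $1\le k<p$, there is a matrix $Q$ with orthonormal rows such that $Q^TQ=I-P$ and each column of $Q$ has at most $k\lceil\log_2(p/k)\rceil$ nonzero entries.*

*Proof.* Write $P=UU^T$ with $U$ of size $p\times k$. The matrices with $p-k$ orthonormal rows and the stated column sparsity form a compact set. By taking limits, we may therefore assume that any $k$ rows of $U$ are independent.

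For $T\subset\{1,\dots,p\}$, let $\mathcal W_T$ consist of the vectors in $\ker P$ supported in $T$. Its dimension is $\max(|T|-k,0)$. If $T$ is split into $T_1$ and $T_2$, at most $k$ further vectors extend orthonormal bases of $\mathcal W_{T_1}$ and $\mathcal W_{T_2}$ to one of $\mathcal W_T$. After $\lceil\log_2(p/k)\rceil$ rounds of halving, all parts have size at most $k$. Each round contributes at most $k$ vectors that use a given coordinate. ∎

For $k\le p/2$, the sparsest orthonormal basis and the sparsest tight frame of a generic subspace of codimension $k$ thus both have $\Theta(pk\log(p/k))$ nonzero entries. Next we transfer the bounds to modularity components.

**Theorem 3.3.** *If $k\ge1$ and $p\ge3(k+1)$, then*

$$k\max\Big\{\ell\Big(\frac{p}{2k+2}\Big),\ \frac13\Big\}\ \le\ \Phi(p,k)\ \le\ k\Big\lceil\log_2\frac pk\Big\rceil. \tag{3.1}$$

*In particular $\Phi(p,k)=\Theta(k\log(p/k))$. The lower bound holds even for nonnegative integer data.*

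*Proof.* Apply Theorem 3.2 to $\sum_{j=1}^kc_jc_j^T$, and put $Y=QX$. Then $Y$ and $X^{(k)}$ have the same Gram matrix, so they have the same modularity matrix. Each nonzero entry of $X$ contributes to at most $k\lceil\log_2(p/k)\rceil$ entries of $Y$. This proves the upper bound.

For the lower bound, take the set $\mathcal O$ of Theorem 3.1 with $r=k+1$, and let $f$ be the bound in part (b). For matrices of rank $p$, admissibility is an open condition on the pair $(XX^T,Xe)$. By Lemma 2.1, $\mathcal U(X)$ depends continuously on this pair.

The matrix $\operatorname{diag}(1,\dots,p)$ is admissible. Indeed, if a diagonal matrix has distinct entries and $v$ has no zero entry, subtracting $vv^T$ gives strictly interlacing eigenvalues [2]. A small perturbation therefore gives an admissible invertible matrix $W$ with positive entries.

Replacing $W$ by $OW$, with $O$ orthogonal, replaces $\mathcal U(W)$ by $O\,\mathcal U(W)$. For $O$ near $I$ this preserves positivity, and the resulting subspaces cover a neighborhood of $\mathcal U(W)$. Since $\mathcal O$ is open and dense, we may assume that $\mathcal U(W)\in\mathcal O$ and that $W$ is rational.

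Append $t$ small copies of the identity to form

$$X=\begin{pmatrix}W&\varepsilon I&\cdots&\varepsilon I\end{pmatrix}.$$

For sufficiently small rational $\varepsilon>0$, the matrix $X$ is admissible and $\mathcal U(X)\in\mathcal O$. By (2.1), each of the last $t$ diagonal blocks of $B(X^{(k)})$ equals $\varepsilon^2(I-P)$. If $B(Y)=B(X^{(k)})$, then Theorem 3.1(b) applies to each corresponding block of columns of $Y/\varepsilon$. Hence

$$\frac{s_k(X)}{\operatorname{nnz}(X)}\ge\frac{tf}{p^2+tp}.$$

Letting $t\to\infty$ gives $\Phi(p,k)\ge f/p$. This proves (3.1), because $r(p-r)-p=kp-(k+1)^2\ge kp/3$. Clearing denominators makes $X$ integral without changing the ratio. ∎

The same upper bound nearly holds for PCA. Let $\mu=Xe/n$, and choose a subspace of dimension $k+1$ that contains $\mu$ and the first $k$ principal directions. Let $Q$ be given by Theorem 3.2 for this subspace. Let $v$ be a unit vector in the subspace orthogonal to those $k$ directions. Since $Q\mu=0$, the centered and deflated data have the same Gram matrix as

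$$\begin{pmatrix}QX\\ v^T(X-\mu e^T)\end{pmatrix}.$$

This matrix has at most $(k+1)\lceil\log_2(p/(k+1))\rceil\operatorname{nnz}(X)+n$ nonzero entries. So, once a component is deflated, omitting the centering does not reduce the worst-case order of the fill.

The examples in Theorem 3.3 were built for the purpose. The next theorem shows that the same fill is typical of the simplest sparse data.

**Theorem 3.4.** *Let $X=\operatorname{diag}(x_1,\dots,x_n)$ have diagonal entries that are algebraically independent over $\mathbb Q$, as almost every diagonal matrix does. Then for $1\le k<n$,*

$$s_k(X)\ge nk\,\ell\Big(\frac{n}{2(k+1)^2}\Big). \tag{3.2}$$

*Proof.* Here $d_i=x_i^2$ and $X^TX=\operatorname{diag}(d)$, and $X$ is admissible by strict interlacing. As in [9, Lemma 2.1], the eigenvalue equation shows that $b_j$ is proportional to $(d_i/(d_i-\beta_j))_i$. Put $r=k+1$. By (2.1), the off-diagonal entries of $B(X^{(k)})$ are $-u_i^Tu_j$, where

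$$u_i=d_i\Big(\lambda_0,\ \frac{\lambda_1}{d_i-\beta_1},\ \dots,\ \frac{\lambda_k}{d_i-\beta_k}\Big)^T\in\mathbb R^r$$

for some nonzero numbers $\lambda_0,\dots,\lambda_k$.

Let $\mathbb F$ be generated by at most $\tau$ numbers, with $\tau\ge r^2$. Adjoin the $2r-1\le\tau$ numbers $\lambda_j$ and $\beta_j$ to obtain a field $\mathbb F'$. Its transcendence degree is at most $2\tau$, so at most $2\tau$ of the $d_i$ are algebraic over it.

For any other $i$, an $\mathbb F$-linear relation among the entries of $u_i$ would give an identity among the rational functions $1,\ 1/(z-\beta_1),\dots,1/(z-\beta_k)$. These functions are linearly independent, so $\delta_{\mathbb F}(u_i)=0$. Hence $\sum_i\delta_{\mathbb F}(u_i)\le2r\tau$, and Lemma 2.3(b) applies with $\kappa=2r$. ∎

The same count applies to wavelets with vanishing moments. Evaluate $k$ distinct monomials at $n\ge k$ nodes whose coordinates are algebraically independent, and let $P$ project onto the span of the resulting columns. Adjoin to $\mathbb F$ the $k^2$ entries of a matrix that orthonormalizes these columns. For all but $2\tau$ nodes, the coordinates of the node remain algebraically independent over the larger field. So the orthonormalized matrix has $2k$-generic rows. By Lemma 2.3(a), every orthonormal basis or tight frame of $\ker P$ has at least $nk\,\ell(n/(2k^2))$ nonzero entries.

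Our lower bounds contain the natural logarithm, while Theorem 3.2 contains the binary one. We now show that the leading constant in Theorems 3.1(a) and 3.4 cannot be increased.

**Theorem 3.5.**

(a) *Let $r\to\infty$ and $p/r\to\infty$. For every subspace in some neighborhood of $\mathbb R^r\times\{0\}\subset\mathbb R^p$, with orthogonal projector $P$, there is a matrix $Y$ such that*
$$Y^TY=I-P,\qquad\operatorname{nnz}(Y)\le(1+o(1))\,pr\ln(p/r).$$

(b) *Let $k\to\infty$ with $k=n^{o(1)}$. For almost every $X$ in some nonempty open set of diagonal $n\times n$ matrices,*
$$s_k(X)=(1+o(1))\,nk\ln n.$$

*Proof.* The examples for (a) are constructed in Appendix B.

For (b), put $r=k+1$ and take $X$ near $\operatorname{diag}(1,\dots,r,0,\dots,0)$. At this matrix, $P_0XX^TP_0$ has rank $k$, and its range together with $c_0$ spans $\mathbb R^r\times\{0\}$. By continuity of the leading eigenspace, (a) applies to $\mathcal U(X)$ for all nearby admissible $X$. Append the row $c_0^T$ to the matrix given by (a), and multiply on the right by $X$. The result has the Gram matrix of $X^{(k)}$ and at most $(1+o(1))\,nk\ln n$ nonzero entries. Theorem 3.4 gives the matching lower bound. ∎

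For a single component the binary logarithm is the right one. It is already too large for two components.

**Theorem 3.6.** *We have $\Phi(p,1)=(1+o(1))\log_2p$ as $p\to\infty$, whereas*

$$\Phi(p,2)\le3\lceil\log_3(p/2)\rceil=(1.892\ldots+o(1))\log_2p.$$

*Proof.* For the first statement, use Theorem 3.1(c) in the proof of Theorem 3.3.

For the second, let $h=\lceil\log_3(p/2)\rceil$, and let $U$ be a $p\times2$ matrix with orthonormal columns. It suffices to write $I-UU^T=Q^TQ$ with at most $3h$ nonzero entries in each column of $Q$. By appending zero rows to $U$ and later deleting the corresponding columns of $Q$, we may assume $p=2\cdot3^h$. As in Theorem 3.2, we may assume that any two rows $u_i$ of $U$ are independent. After sign changes and a permutation, their angles increase within $[0,\pi)$.

Split an interval $T$ of indices into three equal consecutive intervals $T_1,T_2,T_3$, each of size at least two. In the notation of Theorem 3.2, the orthogonal complement $\mathcal Z$ of $\mathcal W_{T_1}\oplus\mathcal W_{T_2}\oplus\mathcal W_{T_3}$ in $\mathcal W_T$ has dimension four. We construct an orthogonal basis of $\mathcal Z$ that uses each coordinate at most three times. Doing so through $h$ rounds of splitting proves the theorem.

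Let $U_j$ be $U$ with the rows outside $T_j$ set to zero. Put $M_j=U_j^TU_j$ and $E_j=U_jM_j^{-1}$. Then $U^TE_j=I$, and the columns of $E_j$ are orthogonal to $\mathcal W_{T_j}$. So for nonzero $f_1,f_2,f_3\in\mathbb R^2$, the vectors

$$(E_1-E_2)f_1,\qquad(E_2-E_3)f_2,\qquad(E_3-E_1)f_3$$

are nonzero members of $\mathcal Z$. Each coordinate is used by at most two of them. They are mutually orthogonal if $f_{j-1}^TM_j^{-1}f_j=0$ for all $j$, with indices modulo $3$. This holds if $f_j$ is parallel to $M_jRf_{j-1}$, where $R$ is the rotation by $\pi/2$.

The cones generated by $\{u_i:i\in T_j\}$ determine three disjoint closed arcs $I_j$ of the projective line. If the direction of $f$ lies outside $I_j$, then the numbers $u_i^TRf$ with $i\in T_j$ are nonzero and have one sign. So

$$M_jRf=\sum_{i\in T_j}(u_i^TRf)\,u_i$$

has its direction in $I_j$. Hence $M_3RM_2RM_1R$ maps $I_3$ continuously into itself, and it fixes some direction $f_3$. Take $f_1=M_1Rf_3$ and $f_2=M_2Rf_1$. One further vector completes the orthogonal basis of $\mathcal Z$. ∎

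## 4 Conclusion

Deflating $k$ modularity components multiplies the number of nonzero entries by $\Theta(k\log(p/k))$ in the worst case, whichever data matrix is used to represent the result. The same order is the number of nonzero entries per coordinate in the sparsest orthonormal basis of a generic subspace of codimension $k$. The leading constant of the generic bound for tight frames is sharp, and so is that of $\Phi(p,1)$. The exact leading constant of $\Phi(p,k)$ for $k\ge2$ remains open.

These results concern exact, explicitly stored data. They are not bounds on running time, since both modularity components and principal components can be computed with the projectors applied implicitly.

# Appendices

## A Proof of Lemma 2.2

The proof obtains one trace inequality for each threshold on the number of subspaces that use a coordinate. It then takes a weighted sum of these inequalities.

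*Proof.* Assume $q\ge2$, since the case $q=1$ is trivial. By passing to subspaces, we may assume that each $G_i$ projects injectively into $\mathbb R^r$ and that their dimensions sum to exactly $K=qr$. For each coordinate $c$ among the last $N$, let $n_c$ be the number of subspaces that use it. We must bound $\sum_c n_c$ from below.

Fix $1\le j\le q$. Among the last $N$ coordinates, delete those with $n_c\le j$, and let $N_j$ be the number that remain. The images of the $G_i$ in $\mathbb R^{r+N_j}$ keep their dimensions. Let $\Pi_i$ be the orthogonal projectors onto these images, and put $M=\sum_i\Pi_i$.

Let $i\ne l$, $v\in G_i$ and $v'\in G_l$. Since $v\perp v'$, the images of $v$ and $v'$ have inner product $-\sum_{c\text{ deleted}}v_cv'_c$. So the rank of $\Pi_i\Pi_l$ is at most the number of deleted coordinates used by both subspaces. Also

$$\operatorname{tr}(\Pi_i\Pi_l)=\|\Pi_i\Pi_l\|_F^2\le\operatorname{rank}(\Pi_i\Pi_l).$$

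Therefore

$$\operatorname{tr}M=K,\qquad\operatorname{tr}M^2\le K+\sum_{c:\,n_c\le j}n_c(n_c-1).$$

Define $\phi_j(s)=s(s-1)$ for $s\le j$, and $\phi_j(s)=j^2$ for $s>j$. Expanding $\operatorname{tr}\big((M-jI)^2\big)\ge0$ gives

$$\sum_c\phi_j(n_c)\ \ge\ (2j-1)K-j^2r\ =\ K\sum_{s=2}^q\frac{\phi_j(s)}{s(s-1)}. \tag{A.1}$$

The equality holds because the last sum is $(j-1)+j^2(1/j-1/q)$.

To choose the weights, put

$$W_j=\int_0^1\frac{z^{j-1}}{1+z}\,dz\quad(2\le j\le q),\qquad W_1=2-W_2,\qquad W_j=0\quad(j>q).$$

This sequence is nonincreasing. Let $F=\sum_{j=1}^q(W_j-W_{j+1})\phi_j$. Then $F(0)=F(1)=0$, and for $s\ge1$,

$$F(s+1)-F(s)=s(W_s-W_{s+1})+2sW_{s+1}=s(W_s+W_{s+1}).$$

This difference equals $2$ for $s=1$, equals $1$ for $2\le s<q$, and is at most $1$ for $s\ge q$. So $F(s)\le s$ for all $s\ge0$, with equality for $2\le s\le q$. Summing (A.1) with the weights $W_j-W_{j+1}$ gives

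$$\sum_cn_c\ge\sum_cF(n_c)\ge K\sum_{s=2}^q\frac{F(s)}{s(s-1)}=KH_{q-1}.$$

Finally, $H_{q-1}\ge\int_1^q dz/z=\ln q$. ∎

## B Examples That Attain the Bounds

We first show that the harmonic number in Lemma 2.2 is exact. The recursion over subsets resembles the broadcast scheme of Maddah-Ali and Tse [11].

**Lemma B.1.** *Let $V$ be a Euclidean space whose dimension $r$ is divisible by $(q-1)!$. Then $V\oplus\mathbb R^{(q-1)r}$ contains $q$ mutually orthogonal subspaces, each of which projects isomorphically onto $V$ and uses at most $rH_{q-1}$ of the new coordinates.*

*Proof.* We use induction on $q$. For $q=1$, take $V$ itself.

For $q\ge2$, put $s=r/(q-1)$ and adjoin $s$ new coordinates. Identify $V\oplus\mathbb R^s$ isometrically with $\mathbb R^q\otimes\mathbb R^s$ so that $V$ becomes $e^\perp\otimes\mathbb R^s$. Let $V_j=e_j\otimes\mathbb R^s$, where $e_j$ is the $j$-th coordinate vector. For each $i$, the space $\bigoplus_{j\ne i}V_j$ has dimension $r$ and meets $e\otimes\mathbb R^s$ only in zero. So it projects isomorphically onto $V$.

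Apply the induction hypothesis to each $V_j$, using separate new coordinates. Label the resulting $q-1$ subspaces $G_{j,i}$ with $i\ne j$. The spaces $G_i=\bigoplus_{j\ne i}G_{j,i}$ are mutually orthogonal and project isomorphically onto $V$. Each uses at most

$$s+(q-1)sH_{q-2}=rH_{q-1}$$

new coordinates. The total number of new coordinates is $s+q(q-2)s=(q-1)r$. ∎

These subspaces give the tight frames of Theorem 3.5(a).

*Proof of Theorem 3.5(a).* Fix $q\ge2$. Let $r'$ be the least multiple of $(q-1)!$ that is at least $r$, and let $h=\lceil\log_q(p/r)\rceil$. Apply Lemma B.1 to $\mathbb R^{r'}$, then to each resulting subspace, and so on for $h$ rounds, always using separate new coordinates.

This produces $q^h$ mutually orthogonal subspaces, each of which is the graph of a linear map on $\mathbb R^{r'}$. Restricting these maps to $\mathbb R^r$ gives matrices $L_1,\dots,L_{q^h}$ with

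$$L_i^TL_j=-I_r\qquad(i\ne j).$$

Each has $(q^h-1)r'\le qpr'/r$ rows, of which at most $hr'H_{q-1}$ are nonzero.

Let $P$ project onto the column space of $\binom IC$, and put

$$Z=\begin{pmatrix}-C&I\end{pmatrix},\qquad E=(I+C^TC)^{-1/2}C^T.$$

The rows of $Z$ span $\ker P$, so

$$I-P=Z^T(I+CC^T)^{-1}Z=Z^T(I-E^TE)Z.$$

Split the $p-r$ columns of $E$ into blocks $E_1,\dots,E_\nu$ of at most $r$ columns, with $\nu\le p/r\le q^h$. For all sufficiently small $C$, the matrices

$$D_i=I-E_i^T(I+L_i^TL_i)E_i$$

are positive definite. Define

$$Y_0=\begin{pmatrix}L_1E_1&\cdots&L_\nu E_\nu\\ D_1^{1/2}&&\\ &\ddots&\\ &&D_\nu^{1/2}\end{pmatrix}.$$

The off-diagonal blocks of $Y_0^TY_0$ are $-E_i^TE_j$, and its diagonal blocks are $I-E_i^TE_i$. So $Y=Y_0Z=\begin{pmatrix}-Y_0C&Y_0\end{pmatrix}$ satisfies $Y^TY=I-P$.

Each column of $Y_0$ has at most $hr'H_{q-1}+r$ nonzero entries. The block $Y_0C$ has $r$ columns and at most $qpr'/r+p$ rows. Hence

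$$\operatorname{nnz}(Y)\le pr'\Big(H_{q-1}\Big\lceil\log_q\frac pr\Big\rceil+q+2\Big).$$

For fixed $q$, the ratio of this bound to $pr\ln(p/r)$ tends to $H_{q-1}/\ln q$ as $r\to\infty$ and $p/r\to\infty$. Since $H_{q-1}/\ln q\to1$, letting $q$ grow sufficiently slowly completes the proof. ∎
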